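# Multilevel Schwarz methods with repeated relaxations

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiplicative multilevel Schwarz method with nodal subspaces converges uniformly, in every order, if each subspace is used once per step. We determine what happens when subspaces may be used repeatedly. The setting is Poisson's equation on the unit cube in one, two or three dimensions, with uniform dyadic meshes and $N$ unknowns. If every node of every level is relaxed at least once and at most $m$ times, the worst contraction number differs from one by $1/m$, up to a power of $\log m$, as long as $m\le e^{cN}$. With no bound on $m$, the difference is $e^{-\Theta(N)}$. We also show that every linear contraction of $H_0^1$ is a strong limit of error propagation operators of such steps, as the number of levels tends to infinity.

*Mathematics Subject Classification (2020):* 65F10, 65N55, 47H09

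## 1. Introduction

A multigrid cycle with Gauss–Seidel smoothing is a sequence of energy minimizations along nodal basis functions of different levels; cf. Zhang [23] and Griebel [6]. For Poisson's equation, Zhang proved that the order of these relaxations does not affect optimality. If each function is used exactly once, the contraction number stays away from one, whatever the order and the number of levels. His proof combines the stability of the multilevel splitting, see also Oswald [18], with a bound for the matrix of cosines between the subspaces. For the general theory of such products, see Bramble et al. [3] and Griebel and Oswald [7].

Many algorithms do not use each function exactly once. Adaptive relaxation treats some nodes many times and skips others, cf. Rüde [20], and so do asynchronous multilevel methods, cf. Wolfson-Pou and Chow [21] and Glusa et al. [5]. No relaxation increases the energy of the error. One might therefore expect Zhang's theorem to survive when "exactly once" is replaced by "at least once", provided that current data are always used.

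The available results do not decide this. In finite dimensions, freely steered relaxation converges; see Ostrowski [17] and Práger [19]. General estimates for products with repetitions deteriorate exponentially with the number of subspaces; see, e.g., Bauschke and Tung [2]. Greedy and random choices of subspaces have good rates [8]. In Hilbert space, arbitrary products drawn from finitely many projections converge weakly, by Amemiya and Andô [1], but need not converge strongly, by the work of Paszkiewicz, Kopecká and Müller [12, 13]. Related examples are given in Kirchheim et al. [9] and Komisarski [11]. In these examples the subspaces are designed for the purpose. Here they are prescribed, and they form a stable splitting that satisfies a strengthened Cauchy–Schwarz inequality.

We show that the expectation is false for the model problem on the unit cube, and we determine the size of the loss. With at most $m$ relaxations per node and step, halving the error takes $O(m)$ steps, and this is sharp up to a power of $\log m$ for all $m\le e^{cN}$. With unrestricted repetitions, the worst case is $e^{\Theta(N)}$ steps. By comparison, freely steered Gauss–Seidel for the standard difference Laplacian on the finest grid alone always has a convergence factor of at most $\cos\pi h$. Thus coarse grid corrections can turn a polynomial worst case into an exponential one. Our second result says that, in the limit of many levels, linearity and the monotonicity of the energy are the only constraints on what a step can do to the error.

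These are worst case results. The schedules are constructed deliberately, and we do not claim that common adaptive or asynchronous strategies produce them.

Three known ideas enter the proofs. A vector can be turned with little loss by projecting it onto a slowly turning subspace; this goes back to von Neumann [15] and also underlies [12, 13]. Repeated folding gives an exponentially long path in a small linear system, as in Klee and Minty [10]. Finally, the norm of a product of projections can be estimated by a Gram determinant, as in Meany [14]. The main new step is to build slowly turning subspaces as orthogonal complements of well conditioned sets of nodal functions from seven consecutive levels.

The results are stated in Sect. 2. Section 3 contains the estimates that hold for all schedules. The basic construction is given in Sect. 4. It is used in Sect. 5 to obtain slow schedules, and in Sect. 6 to approximate arbitrary contractions.

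## 2. Multiplicative methods with repetitions

Let $\Omega=(0,1)^d$, $d=1,2$ or $3$, and $H=H_0^1(\Omega)$, with

$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad \|u\|^2=a(u,u).$$

Orthogonality, adjoints and operator norms refer to $a(\cdot,\cdot)$. Let $V^1\subset V^2\subset\cdots\subset H$ be the finite element spaces on the uniform grids of width $h_l=2^{-l}$. We use either multilinear elements, or linear elements on the standard (Kuhn) triangulation. The dimension of $V^l$ is $N_l=(2^l-1)^d$, and we write $N=N_L$, $h=h_L$. The letters $c$ and $C$ denote positive constants, not always the same, which depend only on $d$ and the type of element.

For an interior node $x$ of level $l$ and $\lambda=(l,x)$, let $\hat\phi_\lambda\in V^l$ be the nodal function with value one at $x$, and let

$$\phi_\lambda=\hat\phi_\lambda/\|\hat\phi_\lambda\|,\qquad P_\lambda u=a(u,\phi_\lambda)\phi_\lambda .$$

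Let $\mathcal I_L$ be the set of indices of level at most $L$, and let $\Theta=\{|a(\phi_\lambda,\phi_\mu)|\}_{\lambda,\mu\in\mathcal I_L}$. We use the known estimates

$$C_1\|u\|^2\le\sum_{\lambda\in\mathcal I_L}a(u,\phi_\lambda)^2\le C_2\|u\|^2\quad\forall u\in V^L,\qquad \|\Theta\|_2\le C_3, \tag{1}$$

with positive constants independent of $L$. For $d=2,3$, these are Theorem 3.1 and Lemma 3.5 of [23], applied to the splitting in Sect. 4 of that paper. For $d=1$ they are elementary: the hierarchical basis is orthonormal, and a row of $\Theta$ of level $l$ has at most three nonzero entries of level $k$, each at most $2^{-|k-l|/2}$. By projecting onto $V^L$, the upper bound for the sum extends to all $u\in H$.

A *schedule* is a finite sequence $\omega=(\lambda_1,\dots,\lambda_t)$ of indices. Relaxing the nodes in this order multiplies the error by

$$E_\omega=(I-P_{\lambda_t})\cdots(I-P_{\lambda_1}).$$

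The schedule is *$L$-complete* if the set of its indices is $\mathcal I_L$. Given an ordering of $\mathcal I_L$, a *partial sweep* runs once through a subset of $\mathcal I_L$ in that order. We define

$$\gamma(L,m)=\inf_\omega\big(1-\|E_\omega|_{V^L}\|^2\big),$$

where $\omega$ ranges over the $L$-complete schedules in which no index occurs more than $m$ times. For $m=\infty$ there is no such restriction. Zhang's theorem states that $\gamma(L,1)\ge c$.

**Theorem 2.1.** *For all $L\ge1$ and $1\le m<\infty$,*

$$c\max\Big\{\frac1m,\;e^{-CN}\Big\}\le\gamma(L,m)\le C\Big(\frac{(\log 2m)^C}{m}+e^{-cN}\Big). \tag{2}$$

*For any prescribed ordering of $\mathcal I_L$, the upper bound is achieved by a schedule consisting of at most $m$ partial sweeps. Moreover,*

$$c\,e^{-CN}\le\gamma(L,\infty)\le C e^{-cN}.$$

**Theorem 2.2.** *Let $T:H\to H$ be linear with $\|T\|\le1$. Then there are $L$-complete schedules $\omega_L$ such that*

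$$\lim_{L\to\infty}\|E_{\omega_L}u-Tu\|=0\qquad\forall u\in H.$$

The slow convergence in Theorem 2.1 is not a transient effect. If $\omega$ is followed by its reversal, the error propagation operator is $E_\omega^*E_\omega$, whose spectral radius on $V^L$ is $\|E_\omega|_{V^L}\|^2$. This has the following consequence for ordinary V-cycles.

**Corollary 2.1.** *Consider symmetric V(1,1)-cycles with Gauss–Seidel smoothing, in which arbitrary relaxations may be skipped. Divide the cycles into consecutive groups of $m$, and assume that every node of every level is relaxed at least once in each group. Then $Cm^2$ cycles always halve the norm of the error. If $2\le m\le e^{cN}$, there are an initial error and a periodic pattern of skipped relaxations for which at least $c\,m^2/(\log 2m)^C$ cycles are needed.*

*Proof.* A group is a complete schedule with at most $2m$ occurrences of each index, so the first claim follows from (2). For the second, order $\mathcal I_L$ as in the downward leg of the cycle, and take the schedule $\omega$ of Theorem 2.1 with at most $\lfloor m/2\rfloor$ partial sweeps. Each partial sweep, and each reversed one, is a cycle with skipped relaxations. Hence one group can realize $E_\omega^*E_\omega$, which has an eigenvalue of at least $1-C(\log 2m)^C/m$ on $V^L$. Start with a corresponding eigenvector. □

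*Remark 2.1.* For linear elements, a relaxation on level $L$ replaces a nodal value of the error by the mean of its $2d$ neighbors. Divide the nodal values by $\prod_i\sin\pi x_i$ and take the maximum norm. No such relaxation increases this norm, and the new scaled value is at most $\cos\pi h$ times the norm in modulus. Thus a schedule that contains all nodes of level $L$, and no others, has spectral radius at most $\cos\pi h$ on $V^L$, regardless of repetitions; cf. Chazan and Miranker [4].

## 3. Estimates for arbitrary schedules

For a schedule $\omega$ and $u\in H$, let $u_0=u$, $\delta_t=a(u_{t-1},\phi_{\lambda_t})$ and $u_t=u_{t-1}-\delta_t\phi_{\lambda_t}$. The loss of energy is

$$D=\|u\|^2-\|E_\omega u\|^2=\sum_t\delta_t^2 .$$

The first lemma is the argument of [23, Lemma 5.2], with repetitions counted.

**Lemma 3.1.** *Let $S$ be the set of indices in $\omega$, and assume that each occurs at most $m$ times. Then*

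$$\sum_{\lambda\in S}a(u,\phi_\lambda)^2\le C_3^2\,m\,D .$$

*Proof.* Let $b_\mu=\sum_{t:\lambda_t=\mu}|\delta_t|$, so that $\sum_\mu b_\mu^2\le mD$. If $\lambda_t=\lambda$, then $a(u_t,\phi_\lambda)=0$. Hence $|a(u,\phi_\lambda)|=|a(u-u_t,\phi_\lambda)|\le(\Theta b)_\lambda$, and we apply (1). □

Together with (1), this gives $\gamma(L,m)\ge c/m$. It also shows that a sweep $G$ through a finite set $S$ is a strict contraction on $W=\operatorname{span}\{\phi_\lambda:\lambda\in S\}$. Since $G$ is the identity on $W^\perp$, the powers $G^r$ converge in norm to the projection onto $W^\perp$.

The next lemma is a variant of Meany's inequality [14] that allows repetitions.

**Lemma 3.2.** *If $\omega$ is $L$-complete, there is a basis $\psi_1,\dots,\psi_N$ of $V^L$, chosen from the $\phi_\lambda$, such that*

$$1-\|E_\omega|_{V^L}\|^2\ge N^{-2}\det\{a(\psi_i,\psi_j)\}.$$

*Proof.* Let $\psi_1,\dots,\psi_N$ be, in order of appearance, the functions of the schedule that are not in the span of their predecessors. Let $W_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$, and let $e_1,\dots,e_N$ be the Gram–Schmidt orthonormalization. Then

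$$\psi_k=\sigma_ke_k+\psi_k',\qquad \psi_k'\in W_{k-1},\qquad \sigma_k^2+\|\psi_k'\|^2=1,\qquad\sigma_k>0,$$

and the determinant is $\prod\sigma_k^2$. For $u\in V^L$, let $\alpha_k$ be the norm of the projection of $u$ onto $W_k$.

Before $\psi_k$ is first used, all corrections lie in $W_{k-1}$. At that time, the component of the error in $W_{k-1}^\perp$ is still that of $u$, and the component in $W_{k-1}$ has norm at most $\alpha_{k-1}$. Since every $|\delta_t|\le\sqrt D$,

$$\sigma_k|a(u,e_k)|\le\sqrt D+\|\psi_k'\|\alpha_{k-1}.$$

Therefore

$$\sigma_k^2\alpha_k^2\le\sigma_k^2\alpha_{k-1}^2+\big(\sqrt D+\|\psi_k'\|\alpha_{k-1}\big)^2\le\big(\alpha_{k-1}+\sqrt D\big)^2 .$$

By induction, $\|u\|=\alpha_N\le N\sqrt D/\prod\sigma_k$. □

**Lemma 3.3.** *Every basis of $V^L$ chosen from the $\phi_\lambda$, $\lambda\in\mathcal I_L$, has Gram determinant at least $e^{-CN}$.*

*Proof.* The hierarchical basis [22] consists of the $\hat\phi_{(l,x)}$ with $x$ not a node of level $l-1$. It is related to the nodal basis of level $L$ by a triangular matrix with unit diagonal. The hierarchical coefficient of a function $v$ at a new node $y$ of level $k$ is $v(y)$ minus the value at $y$ of the level $k-1$ interpolant of $v$. For $v=\hat\phi_{(l,x)}$, this coefficient vanishes if $k>l$. If $k\le l$, it lies in $2^{-d}\mathbb Z$, since all nodal values involved are $0$ or $1$.

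Thus the matrix of the chosen $\hat\phi_\lambda$ in the nodal basis of level $L$ has determinant at least $2^{-dN}$ in modulus. Their Gram determinant is at least $4^{-dN}\det A_L$, where $A_L$ is the stiffness matrix.

The matrix $A_L$ is spectrally equivalent to $h^{d-2}$ times the lattice Laplacian, whose eigenvalues are

$$\sum_{i=1}^d4\sin^2(\pi j_ih/2)\ge4(j_1h)^2,\qquad 0<j_i<1/h .$$

Since $M!\ge(M/e)^M$ for $M=1/h$, we get $\det A_L\ge(ch^{d-2})^N$.

It remains to normalize. For $\lambda$ of level $l$, we have $\|\hat\phi_\lambda\|^2\le Ch_l^{d-2}\le Ch^{d-2}2^{L-l}$. Since $\sum_l(L-l)N_l\le CN$, the product of $\|\hat\phi_\lambda\|^2$ over the basis is at most $(Ch^{d-2})^N$. □

This proves the lower bounds in Theorem 2.1.

## 4. A family of subspaces

By Sect. 3, repeated sweeps approximate the projection onto the orthogonal complement of any finite set of nodal functions. We now construct a large family of such complements. We first work with sequences and then transfer the result to the finite element spaces.

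For $w\in\mathbb R^M$, a power of two $q$, and a multiple $i$ of $q$ with $q\le i\le M-q$, define the *test of width $q$*

$$\tau_{q,i}(w)=\frac1q\sum_{j=i+1}^{i+q}w_j-\frac1q\sum_{j=i-q+1}^{i}w_j .$$

A subspace $X\subset\mathbb R^M$ is *rigid* if it is the common null space of a set of tests. It is *$B$-rigid*, $B\ge1$, if this set can be chosen so that

$$\operatorname{dist}_\infty(w,X)\le B\max_\tau|\tau(w)|\qquad\forall w\in\mathbb R^M .$$

We write $\mathbf 1=(1,\dots,1)$ and $\operatorname{osc}w=\max_jw_j-\min_jw_j$.

Our basic operation replaces each entry of a sequence by a cell of four entries. Let

$$e_1=(1,-1,-1,1),\qquad e_{-1}=(1,1,-1,-1),\qquad e_{-1/3}=(1,-\tfrac13,-\tfrac13,-\tfrac13).$$

The vector $e_\kappa$ has mean zero, first entry $1$ and last entry $\kappa$. Given $v\in\mathbb R^M$, a word $\kappa\in\{1,-1,-\frac13\}^M$ and $s\in\mathbb R$, define *states* by

$$s_0=s,\qquad s_j=v_j+\kappa_j(s_{j-1}-v_j). \tag{3}$$

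Let $R(v,\kappa,s)\in\mathbb R^{4M}$ be the sequence whose $j$th cell is

$$v_j\mathbf 1+(s_{j-1}-v_j)e_{\kappa_j}.$$

This cell has mean $v_j$, first entry $s_{j-1}$ and last entry $s_j$. The letter $1$ leaves the state unchanged, and the letter $-1$ reflects it about $v_j$. The map $R$ is linear in $(v,s)$, and $R(\mathbf 1,\kappa,1)=\mathbf 1$.

**Lemma 4.1.** *Let $X\subset\mathbb R^M$ be $B$-rigid.*

(a) *For a fixed word $\kappa$, the space $\{R(v,\kappa,s):v\in X,\ s\in\mathbb R\}$ is $CMB$-rigid. Its tests have width $1$, $2$, or four times the width of a test of $X$.*

(b) *Let $\tau$ be a test, and assume that some $v\in X$ has $\|v\|_\infty\le b$ and $|\tau(v)|\ge1$. Then $X\cap\ker\tau$ is $(1+3b)B$-rigid.*

*Proof.* (a) In $\mathbb R^4$, the plane $\operatorname{span}\{\mathbf 1,e_\kappa\}$ is the null space of two tests:

$$\begin{aligned}
\kappa=1:&\quad w_2=w_3,\quad w_1+w_2=w_3+w_4;\\
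\kappa=-1:&\quad w_1=w_2,\quad w_3=w_4;\\
\kappa=-\tfrac13:&\quad w_2=w_3,\quad w_3=w_4 .
\end{aligned}$$

We use these tests in each cell, the tests $\tau_{1,4j}$ between consecutive cells, and $\tau_{4q,4i}$ for each test $\tau_{q,i}$ of $X$. If $v$ is the sequence of cell means of $w$, then $\tau_{4q,4i}(w)=\tau_{q,i}(v)$. Hence all these tests vanish on the given space.

Suppose that they are all at most $\delta$ in modulus on some $w$. Then the $j$th cell of $w$ is within $C\delta$ of $v_j\mathbf 1+(w_{4j-3}-v_j)e_{\kappa_j}$. The first entries of the cells therefore satisfy (3) up to errors $C\delta$. Since $|\kappa_j|\le1$,

$$\|w-R(v,\kappa,w_1)\|_\infty\le CM\delta .$$

Choose $v'\in X$ with $\|v-v'\|_\infty\le B\delta$. By (3), $\|R(v-v',\kappa,0)\|_\infty\le CMB\delta$, which proves (a).

(b) If all tests, including $\tau$, are at most $\delta$ on $w$, choose $w'\in X$ within $B\delta$ of $w$. Then $|\tau(w')|\le(1+2B)\delta$, and $w'-\tau(w')v/\tau(v)$ lies in $X\cap\ker\tau$. □

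From now on, $n$ is a positive multiple of $4$.

**Lemma 4.2.** *There is a map $z:[-1,1]\to\mathbb R^{32n}$ with the following properties.*

(a) *$\|z(\xi)\|_\infty\le3$ and $\|z(\xi)-z(\xi')\|_\infty\le|\xi-\xi'|$.*

(b) *The first four entries of $z(\xi)$ are $\xi,\,2-\xi,\,2-\xi,\,\xi$, and $\tau_{4,4}(z(\xi))=-4/3$.*

(c) *If $\xi\in1+4\cdot3^{-n}\mathbb Z$, then the last entry of $z(\xi)$ is $3^{-n}$, and $\operatorname{span}\{\mathbf 1,z(\xi)\}$ is $Cn^3$-rigid, with tests of width at most $16$.*

*Proof.* The constants in $\mathbb R^{2n}$ form a $2n$-rigid space, with tests of width one. Apply Lemma 4.1(a) with the word $\kappa^0=(-\frac13,1,\dots,-\frac13,1)$. It shows that $\operatorname{span}\{\mathbf 1,y\}\subset\mathbb R^{8n}$ is $Cn^2$-rigid, where $y=R(0,\kappa^0,1)$. With $c_i=(-1/3)^i$, the sequence $y$ consists of the $n$ groups

$$(c_{i-1},\,c_i,\,c_i,\,c_i,\,c_i,\,-c_i,\,-c_i,\,c_i),\qquad i=1,\dots,n .$$

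We put $z(\xi)=R(y,\kappa(\xi),\xi)$, where the word is chosen recursively along with the states. We take $\kappa_j=-1$ if $j$ is one of the last two positions of a group and $s_{j-1}/y_j>1$. Otherwise we take $\kappa_j=1$. Thus group $i$ folds the interval $[-3|c_i|,3|c_i|]$ at the points $\pm c_i$ onto $[-|c_i|,|c_i|]$. All states have modulus at most one, and $|s_{8i}|\le3^{-i}$.

The letter $\kappa_j$ changes only where $s_{j-1}=y_j$, and there the $j$th cell is constant for either letter. Hence each entry of that cell is a continuous function of $s_{j-1}$ with slopes $\pm1$. This gives (a). Part (b) follows from $y_1=1$, $y_2=-1/3$ and $\kappa_1=1$.

Now let $\xi$ be as in (c). Since $n$ is even, $3^n\xi$ is an integer congruent to $1$ modulo $4$. Each $3^ny_j$ is an odd integer, and reflection about an odd integer preserves this residue class. As $|3^ns_{8n}|\le1$, we obtain $s_{8n}=3^{-n}=y_{8n}$. In particular, the last cell of $z(\xi)$ is constant.

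Apply Lemma 4.1(a) to $\operatorname{span}\{\mathbf 1,y\}$ with the fixed word $\kappa(\xi)$. The result is the $Cn^3$-rigid space spanned by $\mathbf 1$, $z(\xi)$ and $v=R(0,\kappa(\xi),1)$. The entries of $v$ are $\pm1$, and its last cell contains two unequal neighbors. The test of width one between them is $\pm2$ on $v$ and vanishes on $\mathbf 1$ and $z(\xi)$. Lemma 4.1(b) completes the proof. □

We now place $J$ such sequences side by side and impose one linear equation on their amplitudes. Put

$$K=(3^n-1)/20,$$

which is an integer because $3^4\equiv1\pmod{20}$. We divide $\{1,\dots,128nJ\}$ into $J$ consecutive *sections* of equal length.

**Lemma 4.3.** *There are sequences $w^i(k)\in\mathbb R^{128nJ}$, for $1\le i\le J$ and integers $|k|\le K$, with the following properties.*

(a) *$\|w^i(k)\|_\infty\le C$ and $\|w^i(k)-w^i(k')\|_\infty\le C|k-k'|/K$.*

(b) *$\operatorname{osc}\big(\sum_ip_iw^i(k_i)\big)\ge\max_i|p_i|$ for all $p\in\mathbb R^J$ and all $k_1,\dots,k_J$.*

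(c) *$w^i(0)$ is zero up to and including the first entry of section $i$. From the last entry of that section on, it equals $-\frac45(1-3^{-n})$.*

(d) *For every $\mathbf k=(k_1,\dots,k_J)$, the space*

$$X(\mathbf k)=\Big\{b\mathbf 1+\sum_ip_iw^i(k_i):\ b\in\mathbb R,\ \sum_ik_ip_i=0\Big\}$$

*is rigid, with tests of width at most $64$. If $J=2$ and $\max_i|k_i|=K$, it is $Cn^4$-rigid.*

*Proof.* Let $\xi=\xi(k)=1-4(K-k)3^{-n}$. This number lies in $[3/5,1]$, and Lemma 4.2(c) applies to it. Divide $\{1,\dots,32nJ\}$ into $J$ blocks of length $32n$. Let $v^i(k)$ be zero before block $i$, equal to $z(\xi)-\xi\mathbf 1$ on block $i$, and equal to the constant $3^{-n}-\xi$ after it. Let $\kappa$ be the word that equals $(1,1,-1,-1,1,\dots,1)$ on each block, and put

$$w^i(k)=R(v^i(k),\kappa,0).$$

We follow the state. It is zero until the third position of block $i$. There it is reflected about $2-2\xi$, and next about $0$, after which it equals $4(\xi-1)$. In each later block, the two reflections are about the same number and cancel. Thus the final state minus the last entry of $v^i(k)$ is

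$$4(\xi-1)-(3^{-n}-\xi)=20\cdot3^{-n}k . \tag{4}$$

Every state is one of $0$, $\pm4(\xi-1)$ and $2(3^{-n}-\xi)-4(\xi-1)$. Every entry of the $j$th cell is $s_{j-1}$ or $2v^i_j-s_{j-1}$. Hence (a) follows from Lemma 4.2(a). For $k=0$, (4) shows that the cells after section $i$ are constant, with value $4(\xi-1)=-\frac45(1-3^{-n})$. This gives (c). By Lemma 4.2(b), the test of width $16$ at position $128n(i-1)+16$ takes the value $-\frac43p_i$ on $\sum_jp_jw^j(k_j)$, which gives (b).

For (d), start from the Cartesian product of the spaces $\operatorname{span}\{\mathbf 1,z(\xi(k_i))\}$. It is $Cn^3$-rigid, since the block length is a multiple of all the widths. Adding the tests of width one between consecutive blocks leaves the span of $\mathbf 1$ and the $v^i(k_i)$. Apply Lemma 4.1(a) with the word $\kappa$. Then add $\tau_{1,1}$, which forces $s=v_1$ and leaves the span of $\mathbf 1$ and the $w^i(k_i)$. Finally, add the test of width one between the last two entries. By (4), its value on $b\mathbf 1+\sum p_iw^i(k_i)$ is $40\cdot3^{-n}\sum k_ip_i$. The remaining space is $X(\mathbf k)$.

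For $J=2$, three tests have been added. Lemma 4.1(b) applies to them with the following bounded vectors: the indicator of the second block, $R(0,\kappa,1)$, and a $w^i(k_i)$ with $|k_i|=K$. For the last one, note that $40\cdot3^{-n}K\ge1$. □

We next pass to finite element functions. Let $\ell$ be a level such that

$$M:=128nJ\le64\,(N_{\ell-6}-1). \tag{5}$$

Choose a simple path along the grid lines that visits all interior nodes of level $\ell-6$, running back and forth row by row. Let $x_0,x_1,\dots$ be the consecutive nodes of level $\ell$ on it. For $w\in\mathbb R^M$, define $Uw\in V^\ell$ by

$$a(Uw,v)=\sum_{j=1}^{M-1}(w_{j+1}-w_j)\,v(x_j)\qquad\forall v\in V^\ell .$$

The eigenvalues of $A_\ell$ lie between $N_\ell^{-C}$ and $N_\ell^C$, and $M\le N_\ell$. Therefore

$$N_\ell^{-C}\operatorname{osc}w\le\|Uw\|\le N_\ell^C\operatorname{osc}w . \tag{6}$$

**Lemma 4.4.** *Let $X\subset\mathbb R^M$ be $B$-rigid, with tests of width at most $64$. Then there is a set $S\subset\mathcal I_\ell$ such that $UX$ is the orthogonal complement in $V^\ell$ of $\{\phi_\lambda:\lambda\in S\}$, and*

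$$\operatorname{dist}(u,UX)\le N_\ell^CB\max_{\lambda\in S}|a(u,\phi_\lambda)|\qquad\forall u\in V^\ell .$$

*Proof.* Let $q=2^r\le64$ divide $i$. Then $x_i$ is a node of level $\ell-r$. The path is simple and consists of edges of that level, on each of which $\hat\phi=\hat\phi_{(\ell-r,x_i)}$ is linear. Hence $\hat\phi(x_j)=\max\{0,1-|j-i|/q\}$. For $q\le i\le M-q$, summation by parts gives

$$a(Uw,\hat\phi_{(\ell-r,x_i)})=\tau_{q,i}(w). \tag{7}$$

Let $S$ consist of the indices that correspond in this way to the tests of $X$, together with all $(\ell,x)$ with $x\notin\{x_1,\dots,x_{M-1}\}$. Then $UX$ is orthogonal to $\phi_\lambda$ for all $\lambda\in S$.

Given $u\in V^\ell$, let $\delta=\max_S|a(u,\phi_\lambda)|$, and choose $w$ with $w_{j+1}-w_j=a(u,\hat\phi_{(\ell,x_j)})$. The residuals $a(u-Uw,\hat\phi_{(\ell,x)})$ vanish at $x_1,\dots,x_{M-1}$ and are at most $N_\ell^C\delta$ elsewhere. Thus $\|u-Uw\|\le N_\ell^C\delta$. By (7), the tests of $X$ are at most $N_\ell^C\delta$ on $w$. The estimate now follows from rigidity and (6). The case $\delta=0$ identifies the orthogonal complement. □

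## 5. Slow schedules

We shall turn an error $u$ gradually into $-u$. Every residual then changes sign along the way, so that each node can be relaxed at a time when this has almost no effect. The next lemma makes this precise.

**Lemma 5.1.** *Let $\omega_1,\dots,\omega_\nu$ be schedules with indices in $\mathcal I_L$, and let $u_0\in V^L$, $\|u_0\|=1$. Put $u_j=E_{\omega_j}u_{j-1}$ for $1\le j\le\nu$, and $u_{\nu+1}=-u_0$. Then $\nu+1$ partial sweeps can be inserted before, between and after the $\omega_j$ so that the resulting schedule $\omega$ is $L$-complete and*

$$1-\|E_\omega u_0\|^2\le2\big(1-\|u_\nu\|^2\big)+4C_2\sum_{j=0}^{\nu}\|u_{j+1}-u_j\|^2 .$$

*Proof.* For each $\lambda\in\mathcal I_L$ there is a $j=j(\lambda)\in\{0,\dots,\nu\}$ with $a(u_j,\phi_\lambda)\,a(u_{j+1},\phi_\lambda)\le0$. Then $|a(u_j,\phi_\lambda)|\le|a(u_{j+1}-u_j,\phi_\lambda)|$, and (1) gives

$$D_1:=\sum_\lambda\|P_\lambda u_{j(\lambda)}\|^2\le C_2\sum_{j=0}^\nu\|u_{j+1}-u_j\|^2 .$$

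Insert a sweep through $\{\lambda:j(\lambda)=j\}$ after $\omega_j$, or at the start if $j=0$.

Write the current error of the new schedule as $u+e$, where $u$ follows the original schedule and does not change during inserted steps. An original step with projection $P$ replaces $e$ by $(I-P)e$. An inserted step replaces $e$ by the orthogonal sum $(I-P)e-Pu$. Thus $\|e\|^2$ loses $\|Pe\|^2$ in every step and gains $\|Pu\|^2$ in the inserted steps. Since $e=0$ initially, the sum of $\|Pe\|^2$ over all steps is at most $D_1$. The sum of $\|Pu\|^2$ over all steps is $1-\|u_\nu\|^2+D_1$. Hence

$$1-\|E_\omega u_0\|^2=\sum\|P(u+e)\|^2\le2\big(1-\|u_\nu\|^2\big)+4D_1 .\qquad\square$$

*Proof of the upper bounds in Theorem 2.1.* Let $n$ be a sufficiently large multiple of $4$, let $J=2$, and let $\ell$ be the smallest level satisfying (5). Then $N_\ell\le Cn$. Assume for the moment that $\ell\le L$.

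Let $\mathbf k$ move in unit steps along the two lattice paths

$$(0,K)\to(K,K)\to(K,0),\qquad(-K,0)\to(-K,K)\to(0,K).$$

Put $p=(k_2,-k_1)/K$ on the first path and $p=(-k_2,k_1)/K$ on the second. Then $\max_i|p_i|=1$, and $X(\mathbf k)$ is spanned by $\mathbf 1$ and

$$w=p_1w^1(k_1)+p_2w^2(k_2).$$

On the first path, $w$ goes from $w^1(0)$ to $-w^2(0)$. On the second, it goes from $-w^2(0)$ to $-w^1(0)$. We join the two lists at their common member, apply $U$ and normalize. By Lemma 4.3(a), (b) and (6), this gives unit vectors $g_0,\dots,g_{4K}\in V^\ell$ with

$$g_{4K}=-g_0,\qquad\|g_j-g_{j-1}\|\le\theta:=n^C/K .$$

Here $1/K\le\theta\le1$, since $n$ is large.

By Lemmas 4.3(d) and 4.4, there are sets $S_j\subset\mathcal I_\ell$ whose nodal functions span the orthogonal complement of $g_j$ in $V^\ell$. On that complement,

$$\|u\|\le n^C\max_{\lambda\in S_j}|a(u,\phi_\lambda)| .$$

Let $G_j$ be the operator of the partial sweep through $S_j$. By Lemma 3.1, its norm on the complement is at most $1-n^{-C}$. Let $Q_j$ be the projection onto $\operatorname{span}\{g_j\}$. Since $\log K\le Cn$, there is an $r\le n^C$ such that

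$$\|(G_j^r-Q_j)|_{V^\ell}\|\le K^{-2}\qquad\text{for all }j .$$

Let $u_0=g_0$ and $u_j=G_j^ru_{j-1}$ for $1\le j\le4K$. The exact projections give $Q_j\cdots Q_1g_0=\beta_jg_j$, where

$$\beta_j=\prod_{i=1}^j\big(1-\tfrac12\|g_i-g_{i-1}\|^2\big),\qquad0\le1-\beta_j\le2K\theta^2 .$$

We have $\|u_j-\beta_jg_j\|\le4/K$ and

$$\|\beta_jg_j-\beta_{j-1}g_{j-1}\|=\beta_{j-1}\|(I-Q_j)g_{j-1}\|\le\theta .$$

Consequently,

$$\|u_j-u_{j-1}\|\le9\theta,\qquad\|u_{4K}+u_0\|\le\min\{2,\,6K\theta^2\},\qquad1-\|u_{4K}\|^2\le12K\theta^2 .$$

Lemma 5.1 now gives an $L$-complete schedule of $4Kr+4K+1$ partial sweeps with $1-\|E_\omega u_0\|^2\le CK\theta^2$.

We have shown that there are constants $n_0$ and $C_4$ with the following property. If $n\ge n_0$ is a multiple of $4$ and

$$C_4n\le N,\qquad n^{C_4}3^n\le m, \tag{8}$$

then some $L$-complete schedule of at most $m$ partial sweeps satisfies $1-\|E_\omega|_{V^L}\|^2\le n^{C_4}3^{-n}$.

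Take the largest such $n$. If $n+4$ violates the first condition in (8), the bound is at most $Ce^{-cN}$. If it violates the second, the bound is at most $C(\log2m)^{2C_4}/m$. If no such $n$ exists, then $m$ or $N$ is bounded by a constant, and a single full sweep satisfies the upper bound in (2) for large enough $C$. Letting $m\to\infty$ gives the bound for $\gamma(L,\infty)$. □

## 6. Limits of error propagation operators

Let $\mathcal E$ be the closure, in the strong operator topology of $H$, of the set of all $E_\omega$. Multiplication of contractions is jointly continuous in this topology, so $\mathcal E$ is closed under products. We write $P_F$ for the projection onto a subspace $F$.

**Lemma 6.1.** *$P_F\in\mathcal E$ for every finite dimensional subspace $F\subset H$.*

*Proof.* For large $L$, we use Sect. 4 with $\ell=L$, $n=4L^2$, and the largest $J$ allowed by (5). Then $J\to\infty$ as $L\to\infty$, and $K$ grows faster than any power of $N$. Let

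$$Z_L=\operatorname{span}\{Uw^i(0):1\le i\le J\}\subset V^L .$$

This space has dimension $J$, by Lemma 4.3(b) and (6).

We first show that $P_{Z_L}\to I$ strongly. Let $v\in V^L$ be orthogonal to $Z_L$. By Lemma 4.3(a), (c), a weighted sum of the values of $v$ on each section of the path vanishes. There are at most $128n$ weights, they are bounded, and their sum has modulus at least $3/4$. Every node $x$ is within distance $Cnh$ of all the nodes of some section. Hence $|v(x)|$ is at most $Cn^2$ times the largest difference of $v$ along a grid edge within distance $Cnh$ of $x$. The sum of the squared edge differences is at most $Ch^{2-d}\|v\|^2$. Squaring and summing over $x$, we obtain

$$\|v\|_{L^2(\Omega)}^2\le Cn^{4+d}h^2\|v\|^2 .$$

For $f\in H$, apply this to $v_L=P_{V^L}f-P_{Z_L}f$. These functions are bounded in $H$ and tend to zero in $L^2$, hence weakly in $H$. Therefore $\|v_L\|^2=a(f,v_L)\to0$, and $P_{Z_L}f\to f$.

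Next, consider a hyperplane of $Z_L$,

$$Y=\Big\{U\sum_ip_iw^i(0):\ \sum_i\eta_ip_i=0\Big\},\qquad\max_i|\eta_i|=1 .$$

Let $k_i$ be an integer nearest to $\sqrt K\,\eta_i$, and let $Y'=UX(\mathbf k)$. The angle between $\mathbf k$ and $\eta$ in $\mathbb R^J$ is at most $C\sqrt{J/K}$. By Lemma 4.3(a), (b) and (6), the two maps

$$p\mapsto U\sum_ip_iw^i(0),\qquad p\mapsto U\sum_ip_iw^i(k_i)$$

are bounded above by $N^C$ and below by $N^{-C}$, and they differ by at most $N^CK^{-1/2}$. Thus each unit vector of $Y$ or $Y'$ is within $N^CK^{-1/2}$ of the other space, and

$$\|P_Y-P_{Y'}\|\le N^CK^{-1/2}. \tag{9}$$

By Lemma 4.4 and the observation following Lemma 3.1, the operator $P_{Y'}+I-P_{V^L}$ belongs to $\mathcal E$.

Finally, let $F_L=P_{Z_L}F$. Since $F$ is finite dimensional, $\|P_{F_L}-P_F\|\to0$. For large $L$, $F_L$ is a proper subspace of $Z_L$. Hence $P_{F_L}$ is a product of at most $J$ projections onto hyperplanes of $Z_L$ with mutually orthogonal normals. By (9), $\mathcal E$ contains an operator within $JN^CK^{-1/2}$ of $P_{F_L}+I-P_{V^L}$. These operators converge strongly to $P_F$. □

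The next step is a standard argument. For general results on products of projections, see Oikhberg [16].

**Lemma 6.2.** *$\mathcal E$ contains every linear contraction $T$ of $H$.*

*Proof.* It suffices to approximate $T$ on each finite dimensional subspace $F$. Suppose first that $W$ is an isometry from $F$ onto a subspace orthogonal to $F$. Let

$$F_\alpha=\{\cos\alpha\,f+\sin\alpha\,Wf:f\in F\}.$$

Projecting $f\in F$ successively onto $F_{j\pi/(2r)}$, $j=1,\dots,r$, gives $\cos^r(\pi/(2r))\,Wf$, which tends to $Wf$ as $r\to\infty$. By Lemma 6.1, elements of $\mathcal E$ approximate $W$ on $F$.

In general, choose isometries $W_1,W_2$ from $F$ onto subspaces orthogonal to each other and to $F+TF$. The map

$$W_3f=Tf+W_2\big(I-P_FT^*T|_F\big)^{1/2}f$$

is an isometry on $F$, and its range is orthogonal to $W_1F$. Apply the first step to $W_1$, and then to $W_3W_1^{-1}$ on $W_1F$. A final projection onto $TF$ takes $W_3f$ to $Tf$. □

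*Proof of Theorem 2.2.* It remains to make the schedules complete. Let $f_1,\dots,f_q\in H$ and $\varepsilon>0$. By (1), there is a level $l_0$ such that

$$\sum_{\lambda\notin\mathcal I_{l_0}}\|P_\lambda f_i\|^2\le\varepsilon^2,\qquad i=1,\dots,q .$$

A relaxation applied to $f_i+e$ replaces $e$ by the orthogonal sum $(I-P_\lambda)e-P_\lambda f_i$. Hence a sweep through $\mathcal I_L\setminus\mathcal I_{l_0}$ moves each $f_i$ by at most $\varepsilon$, for every $L$.

Let $W$ be an isometry of $H$ into $(V^{l_0})^\perp$. Lemma 6.2, applied to $W$ and to $TW^*$, gives schedules $\omega'$ and $\omega''$ with

$$\|E_{\omega'}f_i-Wf_i\|\le\varepsilon,\qquad\|E_{\omega''}Wf_i-Tf_i\|\le\varepsilon .$$

Let $L\ge l_0$ be at least as large as every level in $\omega'$ and $\omega''$. Let $\omega$ consist of a sweep through $\mathcal I_L\setminus\mathcal I_{l_0}$, then $\omega'$, then a sweep through $\mathcal I_{l_0}$, and then $\omega''$. This schedule is $L$-complete. Its third part leaves $Wf_i$ fixed, and all four parts are contractions. Therefore $\|E_\omega f_i-Tf_i\|\le3\varepsilon$.

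Such a schedule exists for all sufficiently large $L$. A diagonal argument over a dense sequence in $H$ proves the theorem. □

**Corollary 6.1.** *For every nonzero $u\in H$ and every $\varepsilon>0$, there is an infinite sequence of relaxations, containing every node of every level infinitely often, along which the error starting from $u$ always has norm at least $(1-\varepsilon)\|u\|$.*

*Proof.* Apply Theorem 2.2 with $T=I$ repeatedly. In stage $j$, choose an $L$-complete schedule with $L\ge j$ whose net effect on the current error is at most $2^{-j}\varepsilon\|u\|$. The bound then holds at the end of each stage, and the norm is nonincreasing in between. □

*Remark 6.1.* Damping does not remove the effect. For a fixed relaxation parameter $0<\rho<2$, we have $(I-\rho P_\lambda)^r\to I-P_\lambda$ in norm. Hence Theorem 2.2 and the upper bound for $\gamma(L,\infty)$ also hold for under- and overrelaxation.

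*Remark 6.2.* We have not determined whether the logarithmic factor in (2) is needed, nor the best constants in the exponents.

## References

1. Amemiya, I., Andô, T. (1965): Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239–244
2. Bauschke, H.H., Tung, T.T. (2026): Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544
3. Bramble, J.H., Pasciak, J.E., Wang, J., Xu, J. (1991): Convergence estimates for product iterative methods with applications to domain decomposition. Math. Comput. **57**, 1–21
4. Chazan, D., Miranker, W. (1969): Chaotic relaxation. Linear Algebra Appl. **2**, 199–222
5. Glusa, C., Ramanan, P., Boman, E.G., Chow, E., Rajamanickam, S. (2018): Asynchronous one-level and two-level domain decomposition solvers. arXiv:1808.08172
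6. Griebel, M. (1994): Multilevel algorithms considered as iterative methods on semidefinite systems. SIAM J. Sci. Comput. **15**, 547–565
7. Griebel, M., Oswald, P. (1995): On the abstract theory of additive and multiplicative Schwarz algorithms. Numer. Math. **70**, 163–180
8. Griebel, M., Oswald, P. (2012): Greedy and randomized versions of the multiplicative Schwarz method. Linear Algebra Appl. **437**, 1596–1610
9. Kirchheim, B., Kopecká, E., Müller, S. (2009): Do projections stay close together? J. Math. Anal. Appl. **350**, 859–871
10. Klee, V., Minty, G.J. (1972): How good is the simplex algorithm? In: O. Shisha, ed., Inequalities III. Academic Press, New York, pp. 159–175
11. Komisarski, A. (2017): Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. J. Funct. Anal. **273**, 1195–1204
12. Kopecká, E., Müller, V. (2014): A product of three projections. Studia Math. **223**, 175–186
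13. Kopecká, E., Paszkiewicz, A. (2017): Strange products of projections. Israel J. Math. **219**, 271–286
14. Meany, R.K. (1969): A matrix inequality. SIAM J. Numer. Anal. **6**, 104–107
15. von Neumann, J. (1932): Mathematische Grundlagen der Quantenmechanik. Springer, Berlin
16. Oikhberg, T. (1999): Products of orthogonal projections. Proc. Amer. Math. Soc. **127**, 3659–3669
17. Ostrowski, A.M. (1954): On the linear iteration procedures for symmetric matrices. Rend. Mat. Appl. **14**, 140–163
18. Oswald, P. (1992): On discrete norm estimates related to multilevel preconditioners in the finite element method. In: Constructive Theory of Functions (Varna, 1991). Bulgarian Academy of Sciences, Sofia, pp. 203–214
19. Práger, M. (1960): On a principle of convergence in a Hilbert space. Czechoslovak Math. J. **10**, 271–282 [in Russian]
20. Rüde, U. (1993): Fully adaptive multigrid methods. SIAM J. Numer. Anal. **30**, 230–248
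21. Wolfson-Pou, J., Chow, E. (2019): Asynchronous multigrid methods. In: Proc. IEEE International Parallel and Distributed Processing Symposium, pp. 101–110
22. Yserentant, H. (1986): On the multi-level splitting of finite element spaces. Numer. Math. **49**, 379–412
23. Zhang, X. (1992): Multilevel Schwarz methods. Numer. Math. **63**, 521–539
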